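# Minimax Loss of Policy Switching from Approximate Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how well $K\ge2$ heuristic policies for an $n$-state Markov decision process with discount factor $\gamma$ can be merged into one deterministic stationary policy, given only estimates of their values with a known error bound $\delta$. Policy switching can lose $2\delta/(1-\gamma)$ against the best heuristic. We show that the least possible worst-case loss lies between $8/9$ and $1$ times $2\delta(1-\gamma^n)/(1-\gamma)$, so it is at most $2\delta n$ for every discount factor. For two policies we determine it exactly. Randomized stationary policies do not change the order, and computing the best guarantee for given estimates is NP-hard. For methods that see only Monte Carlo returns with Gaussian noise, we obtain bounds that match up to a constant factor at high confidence.

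## 1. INTRODUCTION

Consider a Markov decision process (MDP) with a set $X$ of $n$ states, a finite action set $A$, costs $C(x,a)$, transition probabilities $P^a_{xy}$, and a discount factor $\gamma\in(0,1)$ (see, e.g., [3]). The expected total discounted cost of a policy $\mu$ from state $x$ is denoted by $V^\mu(x)$. Policies are stationary, and they are deterministic unless stated otherwise. We write

$$H=\frac1{1-\gamma},\qquad G_m=\frac{1-\gamma^m}{1-\gamma},\quad m\ge0 .$$

Then $G_{m+1}=1+\gamma G_m$ and $(1-e^{-1})\min\{m,H\}\le G_m\le\min\{m,H\}$.

Let heuristic policies $\pi_1,\dots,\pi_K$ be given, with $K\ge2$, and put $V^i=V^{\pi_i}$ and $J=\min_iV^i$. *Policy switching* follows, at each state $x$, a heuristic that attains $J(x)$. *Parallel rollout* acts greedily with respect to $J$. Both policies have value at most $J$ [5]. We therefore define the *loss* of a policy by

$$\ell(\mu)=\max_{x\in X}\,\max\{V^\mu(x)-J(x),\,0\}.$$

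Chang [4] replaces the functions $V^i$ by tables $U^i$ obtained by stochastic approximation. If $\varrho$ is the largest Bellman residual of the tables, he bounds the loss by $2H\varrho$ for parallel rollout and by $(1+\gamma)H^2\varrho$ for policy switching. He also observes that policy switching needs no model. We ask how far any method with this property can improve on it.

Monte Carlo evaluation controls the error of each table entry. For $\delta>0$, call the tables *$\delta$-accurate* if $|U^i(x)-V^i(x)|\le\delta$ for all $i$ and $x$. Such tables have $\varrho\le(1+\gamma)\delta$. The best general guarantees that we know in this setting are of order $\delta H$. Barreto et al. [2] prove the bound $2\delta H$ for generalized policy improvement, which uses action-value tables. Policy switching has also been studied under the name max-following [6] [8], and Hussing et al. [8, Lemma 4.1] prove a finite-horizon bound of the same order. The factor $H$ goes back to the analysis of greedy policies [12], where it is attained with two states [3]. For rollout in stochastic shortest path problems, Hansson and Wahlberg [7] give a sharp bound with an expected hitting time in place of $H$. These results concern particular rules that make a separate choice at each state.

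We consider all rules. A *model-free rule* receives the heuristics, the tables, $\gamma$ and $\delta$, and returns a policy. Let $R(n,K)$ be the infimum, over such rules, of the worst-case loss over all $n$-state MDPs, all sets of $K$ heuristics, and all $\delta$-accurate tables. Our main result (Theorems 1 and 2) is

$$\tfrac89\cdot2\delta G_n\;\le\;R(n,K)\;\le\;2\delta G_n . \tag{1}$$

Both constants are sharp, $R(n,2)$ has a closed form, and $R(n,K)\to2\delta n$ as $\gamma\to1$ for every $K$. So for $n\ge H$, no model-free rule improves on policy switching by more than a constant factor in the worst case. For $2\le n<H$, the possible improvement is of order $H/n$. It is obtained by letting each state favor the heuristics that other states use.

Stationarity, which is also required in [4], matters here. A controller with memory can keep the heuristic that looks best at the initial state and lose at most $2\delta$.

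## 2. MULTI-POLICY IMPROVEMENT FROM ESTIMATES

For $\Phi:X\to\mathbb R$ and a policy $\mu$, let

$$T_\mu(\Phi)(x)=C(x,\mu(x))+\gamma\sum_yP^{\mu(x)}_{xy}\Phi(y),\qquad T(\Phi)(x)=\min_\mu T_\mu(\Phi)(x).$$

Both operators are monotone, and for any constant $\tau$ (see [4, Lemma 2.1]),

$$T_\mu(\Phi)\le\Phi+\tau\quad\Longrightarrow\quad V^\mu\le\Phi+H\tau . \tag{2}$$

Bounds in terms of the residual alone are quickly settled. Let $\hat J=\min_iU^i$, and let $\mu$ follow a minimizing heuristic at each state. Then $T_\mu(\hat J)\le\hat J+\varrho$ and $\hat J\le J+H\varrho$, so $\ell(\mu)\le2H\varrho$. No model-free rule does better: take one state, zero tables, and two actions with costs $\varrho$ and $-\varrho$ in unknown order. From now on we work with $\delta$.

All of our examples have $A=\{1,\dots,K\}$ and $\pi_i\equiv i$. In this case the values can be prescribed. Given functions $W^i$ on $X$ and maps $f_i:X\to X$, let action $i$ move $x$ to $f_i(x)$ at cost

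$$C(x,i)=W^i(x)-\gamma W^i(f_i(x)). \tag{3}$$

Then $T_{\pi_i}(W^i)=W^i$, and hence $V^i=W^i$.

### 2.1 Policy Switching

*Coordinated switching.* An *assignment* $\sigma:X\to\{1,\dots,K\}$ defines the policy $\mu_\sigma(x)=\pi_{\sigma(x)}(x)$. Let $n_i$ be the number of states assigned to $i$, and let $m_i(x)$ be the number of those states other than $x$. We call $\sigma$ *coordinated* if

$$\sigma(x)\in\arg\min_i\left\{U^i(x)+2\delta\,G_{n-m_i(x)}\right\},\quad x\in X. \tag{4}$$

The expression in braces is the *score* of $i$ at $x$. Ordinary policy switching omits its second term.

**Theorem 1.** A coordinated assignment exists for any tables. If the tables are $\delta$-accurate, every coordinated $\sigma$ satisfies

$$V^{\mu_\sigma}(x)\le V^i(x)+2\delta\,G_{n-n_i},\quad x\in X,\ 1\le i\le K.$$

In particular, $\ell(\mu_\sigma)\le2\delta G_n$. For any $\epsilon>0$, an assignment with loss at most $2(1+\epsilon)\delta G_n$ can be reached from ordinary policy switching by at most $(1+1/\epsilon)nG_n$ single-state changes, each found in $O(nK)$ operations.

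The proof uses an exact description of the worst-case loss of an assignment. We say that $\theta\in[0,\infty)^K$ *certifies* $\sigma$ if

$$U^j(x)+2\delta+\gamma\theta_j\le U^i(x)+\theta_i\quad\text{whenever } j=\sigma(x)\ne i. \tag{5}$$

**Lemma 2.1.** Fix the tables and an assignment $\sigma$.

(a) Suppose that the tables are $\delta$-accurate and $\theta$ certifies $\sigma$. Then $\Phi(x)=V^{\sigma(x)}(x)+\gamma\theta_{\sigma(x)}$ satisfies $T_{\mu_\sigma}(\Phi)\le\Phi$ and $V^{\mu_\sigma}\le\Phi\le V^i+\theta_i$ for all $i$.

(b) The largest loss of $\mu_\sigma$, over all problems for which the tables are $\delta$-accurate, equals the minimum of $\max_i\theta_i$ over all $\theta$ that certify $\sigma$.

*Proof:* (a) Fix $x$ and let $j=\sigma(x)$. The inequality $\Phi(x)\le V^j(x)+\theta_j$ holds because $\theta_j\ge0$. For $i\ne j$, (5) gives

$$\Phi(x)\le U^j(x)+\delta+\gamma\theta_j\le U^i(x)-\delta+\theta_i\le V^i(x)+\theta_i .$$

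Thus $\Phi\le V^i+\theta_i$ on all of $X$ for every $i$. By monotonicity, $T_{\mu_\sigma}(\Phi)(x)\le T_{\pi_j}(V^j+\theta_j)(x)=\Phi(x)$. Now apply (2).

(b) By (a), it suffices to find one certificate and one problem with loss at least $\max_i\theta_i$. Consider the equations

$$\theta_i=\max\Big\{0,\ \max_{x:\,\sigma(x)\ne i}\big[U^{\sigma(x)}(x)-U^i(x)+2\delta+\gamma\theta_{\sigma(x)}\big]\Big\},$$

where an empty maximum is $-\infty$. The right side is a maximum-norm contraction, so a solution $\theta$ exists, and it certifies $\sigma$.

If $\theta_i>0$, let $y_i$ attain the inner maximum. If $\theta_i=0$, let $y_i$ be a state assigned to $i$, or any state if there is none. Use (3) with $f_i\equiv y_i$ to obtain

$$V^i(x)=U^i(x)+\delta\ \text{ if } i=\sigma(x),\qquad V^i(x)=U^i(x)-\delta\ \text{ otherwise}.$$

With $\Phi$ as in (a), we have $\Phi(y_i)=V^i(y_i)+\theta_i$ whenever $\theta_i>0$ or $n_i>0$. Hence, for $j=\sigma(x)$,

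$$T_{\mu_\sigma}(\Phi)(x)=V^j(x)-\gamma V^j(y_j)+\gamma\Phi(y_j)=\Phi(x).$$

So $V^{\mu_\sigma}=\Phi$, and the loss is at least every positive $\theta_i$. ∎

*Proof of Theorem 1:* Existence follows from Rosenthal's potential method [10]; see [9] for games in which players gain by making the same choice. The idea of obtaining a margin from an extremal choice is that of Bang's solution of the plank problem [1]. Define

$$\Psi(\sigma)=\sum_xU^{\sigma(x)}(x)+2\delta\sum_{i=1}^K\sum_{m=0}^{n_i-1}G_{n-m}.$$

Reassigning $x$ from $j$ to $i$ changes $\Psi$ by the score of $i$ at $x$ minus the score of $j$ at $x$. Any minimizer of $\Psi$ is therefore coordinated.

Let $\sigma$ be coordinated and put $\theta_i=2\delta G_{n-n_i}$. For $j=\sigma(x)\ne i$ we have $m_j(x)=n_j-1$ and $m_i(x)=n_i$. So (4) reads

$$U^j(x)+2\delta G_{n-n_j+1}\le U^i(x)+\theta_i .$$

Since $2\delta G_{n-n_j+1}=2\delta+\gamma\theta_j$, this is (5), and Lemma 2.1(a) gives the bound.

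For the last claim, replace $\delta$ by $(1+\epsilon)\delta$ in the scores, in $\Psi$ and in $\theta$. Reassign a state only if its score drops by more than $2\epsilon\delta$. When no such change remains, (5) holds with the original $\delta$. At the start, the first term of $\Psi$ is minimal, and the second term always lies in $[0,\,2(1+\epsilon)\delta nG_n]$. Each change lowers $\Psi$ by more than $2\epsilon\delta$, which gives the stated count. ∎

The constant vector $\theta_i=2\delta H$ certifies ordinary policy switching, which recovers the bound $2\delta H$. This is sharp with two states. If the rows $(U^1(x),U^2(x))$ are $(0,\tau)$ and $(\tau,0)$ with small $\tau>0$, then (5) forces $\theta_1,\theta_2\ge(2\delta-\tau)H$.

In a large state space, only the states with near ties need to be coordinated.

**Corollary 2.1.** Let the tables be $\delta$-accurate and let $S\subseteq X$ have $m$ states. Suppose that, for each $x\notin S$, the row $(U^i(x))_i$ either has one entry at least $2\delta G_{m+1}$ below all the others, or differs by a constant from the row of a state in $S$. Then an assignment computed from the tables has loss at most $2\delta G_m$.

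*Proof:* Coordinate the states of $S$ alone. This gives (5) on $S$ with $0\le\theta_i\le2\delta G_m$. At a state of the first kind, choose the smallest entry; then (5) holds because $2\delta+\gamma\theta_j\le2\delta G_{m+1}$. At a state of the second kind, copy the choice of the matching state. ∎

For tables built by state aggregation, $n$ can thus be replaced by the number of aggregate states. Unequal errors, which arise with the asynchronous updates proposed in [4, Section 3], can also be handled.

**Corollary 2.2.** If $|U^i(x)-V^i(x)|\le\delta(x)$ for known numbers $\delta(x)>0$, then an assignment computed from the tables has loss at most $2\sum_x\delta(x)$.

*Proof:* Let $\sigma$ minimize

$$\sum_x\delta(x)U^{\sigma(x)}(x)+2\sum_{\{x,y\}:\,\sigma(x)\ne\sigma(y)}\delta(x)\delta(y),$$

and put $\theta_i=2\sum_{y:\,\sigma(y)\ne i}\delta(y)$. Moving $x$ from $j=\sigma(x)$ to $i\neq j$ changes the objective by

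$$\delta(x)\big[U^i(x)-U^j(x)+\theta_i-\theta_j-2\delta(x)\big]\ge0 .$$

So (5) holds with $\delta(x)$ in place of $\delta$, and the proof of Lemma 2.1(a) applies unchanged. ∎

*A lower bound for all rules.* Define

$$z=\begin{cases}\gamma^{n/2},&n\text{ even},\\ 2\gamma^{(n+1)/2}/(1+\gamma),&n\text{ odd},\end{cases}\qquad\quad L=4\delta H\,\frac{1-z}{2-z}.$$

**Theorem 2.** For all $n\ge1$ and $\gamma\in(0,1)$, we have $R(n,2)=L$. For all $K\ge2$,

$$R(n,K)\ge L\ge\tfrac89\cdot2\delta G_n,\qquad \lim_{\gamma\to1}R(n,K)=2\delta n .$$

A model-free rule that may return a randomized stationary policy has worst-case loss at least $L/2$.

One sequence of thresholds yields both the optimal two-policy rule and the hard tables. Put $c=4\delta/(2-z)$, so that $L=cH(1-z)$ and $c=4\delta-(1-\gamma)L$. For $0\le k\le n$, let

$$b_k=\min\{L,\,cG_k\},\qquad \bar b_k=b_{n-k}.$$

Because $\gamma^{\lceil n/2\rceil}\le z\le\gamma^{\lfloor n/2\rfloor}$, we have $b_k=cG_k$ for $k\le n/2$ and $b_k=L$ for $k\ge n/2$. In particular, $b_0=0$ and $\max\{b_k,\bar b_k\}=L$. For $1\le k\le n$, define

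$$d_k=b_k-\gamma\bar b_k-2\delta=2\delta+\gamma b_{k-1}-\bar b_{k-1}. \tag{6}$$

We check that the two expressions agree. For $k\le n/2$, their equality is the identity $c=4\delta-(1-\gamma)L$. Replacing $k$ by $n+1-k$ exchanges the expressions and reverses their signs. This leaves only $k=(n+1)/2$ for odd $n$. There the equality reads $L=2\delta+\gamma cG_{k-1}$, which reduces to $(1+\gamma)z=2\gamma^k$.

From (6) and $(1-\gamma)L<2\delta$ we get

$$d_1=2\delta-L,\qquad d_n=L-2\delta,\qquad d_{k+1}-d_k=4\delta-(1-\gamma)(b_k+\bar b_k)\in(0,4\delta]. \tag{7}$$

Now let $X=\{1,\dots,n\}$, $U^1(x)=d_x$ and $U^2(x)=0$. For $\xi\in\{-1,0,1\}^n$ and $\kappa\in\{0,1\}$, we define an MDP $M(\xi,\kappa)$. Partition $X$ into the blocks $\{k,k+1\}\cap X$ with $0\le k\le n$ and $k\equiv\kappa\pmod2$. Action 1 leads to the largest state of the current block, and action 2 to the smallest. Choose the costs by (3) so that

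$$V^1(x)=d_x+\delta\xi_x,\qquad V^2(x)=-\delta\xi_x .$$

Each action $i\ge3$ moves like action 2 and costs $2\delta$, and we set $U^i=V^i\equiv2\delta H$. The same tables are then $\delta$-accurate for every $M(\xi,\kappa)$. By (7), all costs are at most $8\delta$ in absolute value.

For a randomized stationary policy $\mu$, let $p_x$ be the probability of action 1 at $x$, and set $p_0=1$ and $p_{n+1}=0$. The *cut* of $\mu$ is the least $k\in\{0,\dots,n\}$ with $p_{k+1}<1/2$. It satisfies $p_k\ge1/2$.

**Lemma 2.2.** Let $k$ be the cut of $\mu$. Suppose that $\kappa\equiv k\pmod 2$, $\xi_k=1$ and $\xi_{k+1}=-1$, where conditions on indices outside $X$ are omitted. Then in $M(\xi,\kappa)$,

$$\ell(\mu)\ge\min\{p_k,\,1-p_{k+1}\}\,L\ge L/2 .$$

*Proof:* Since $C(x,2)\le2\delta$, replacing the actions $i\ge3$ by action 2 cannot increase $V^\mu$. So assume that $\mu$ uses only actions 1 and 2. Write $p=p_k$ and $q=1-p_{k+1}$.

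If $k=n$, state $n$ is absorbing, and $V^\mu(n)-V^2(n)=p(d_n+2\delta)=pL$. If $k=0$, state 1 is absorbing, and $V^\mu(1)-V^1(1)=q(2\delta-d_1)=qL$.

Otherwise, (6) gives

$$V^1(k)-V^2(k)=b_k-\gamma\bar b_k,\qquad V^2(k+1)-V^1(k+1)=\bar b_k-\gamma b_k .$$

Put $u=V^\mu(k)-V^2(k)$ and $v=V^\mu(k+1)-V^1(k+1)$. The Bellman equations of $\mu$ on the block $\{k,k+1\}$ are

$$u=p\,(b_k-\gamma\bar b_k+\gamma v)+(1-p)\gamma u,$$
$$v=q\,(\bar b_k-\gamma b_k+\gamma u)+(1-q)\gamma v .$$

Both $u$ and $v$ are at most $\ell(\mu)$, so by the symmetry of this system we may assume $b_k=L$. For $r\in[0,1]$ write $r'=r/(1-\gamma+\gamma r)$, which increases from 0 to 1. Solving the system and using $\bar b_k\le L$,

$$u=\frac{p'\big[(1-\gamma^2q')L-\gamma(1-q')\bar b_k\big]}{1-\gamma^2p'q'}\ \ge\ (1-\gamma)L\,\frac{p'(1+\gamma q')}{1-\gamma^2p'q'} .$$

The last expression increases in $p'$ and in $q'$. With $r=\min\{p,q\}$, it is therefore at least $(1-\gamma)Lr'/(1-\gamma r')=rL$. ∎

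*Proof of Theorem 2:* Give a rule the tables above, and choose $\xi$ and $\kappa$ to match the cut of its output. By Lemma 2.2, the loss is at least $L/2$. It is at least $L$ if the output is deterministic, since then $p_k=1$ and $p_{k+1}=0$.

For the upper bound with $K=2$, take arbitrary tables and set $D=U^1-U^2$, $d_0=-\infty$ and $d_{n+1}=\infty$. The $n+1$ open intervals $(d_k,d_{k+1})$ are disjoint, so one of them contains none of the $n$ numbers $D(x)$. For this $k$, assign heuristic 1 where $D(x)\le d_k$ and heuristic 2 where $D(x)\ge d_{k+1}$. By (6), $\theta=(\bar b_k,b_k)$ certifies this assignment. Its loss is therefore at most $L$.

Finally, let $y=\gamma^{n/2}$. We have $z\le y$, and $(1-z)/(2-z)$ decreases in $z$. Hence

$$\frac{2\delta G_n}{L}\le\frac{(1-y^2)(2-y)}{2(1-y)}=\frac{(1+y)(2-y)}2\le\frac98 .$$

The quantity $(1+y)(2-y)/2$ tends to 1 as $\gamma\to1$. Together with Theorem 1, this gives the limit. ∎

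Neither constant in (1) can be improved. The lower one is attained at $n=K=2$ and $\gamma=1/2$. For the upper one, let $n=2$, $K=4$ and $2\delta=1$, with rows $(0,0,\gamma,\gamma)$ and $(\gamma,\gamma,0,0)$. If an assignment selects an entry $\gamma$, then (5) forces some $\theta_i\ge1+\gamma$. If it selects two zeros, (5) forces $\theta_j\ge1$ for both selected heuristics, and then $\theta_i\ge1+\gamma$ for the other two. By Lemma 2.1(b), $R(2,4)=2\delta G_2$.

For deterministic policies, the lower bound survives additional information. The proof of Lemma 2.2 then uses only the transitions that the policy takes at its cut. It therefore applies to the fixed chain in which action 1 moves right and action 2 moves left, staying in place at the ends. So the bound $L$ holds even if the rule knows $P$.

On this chain the action values of $\pi_i$ are $V^a(x)+\gamma(V^i-V^a)(f_a(x))$. Substituting $U$ for $V$ gives $3\delta$-accurate action-value tables that do not depend on $\xi$. After rescaling, a rule given $\delta$-accurate action-value tables, as in [2], still has worst-case loss at least $L/3$.

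*Monte Carlo policy evaluation.* The errors so far were adversarial. We now show that random errors lead to the same factor $G_n$.

In each of $t$ iterations we observe $V^i(x)+w$ for every $i$ and $x$. The noises are independent across iterations and satisfy $E[e^{uw}]\le e^{u^2s^2/2}$ for all real $u$, with $s$ known. The tables are the sample means, which is the iteration of [4] with harmonic stepsizes. By Hoeffding's lemma, the sample-path costs used in [4] satisfy the assumption with $s=H\max_{x,a}|C(x,a)|$.

**Theorem 3.** (a) For $\beta\in(0,1)$, coordinated switching with $\delta=s\sqrt{2\log(2nK/\beta)/t}$ satisfies, with probability at least $1-\beta$,

$$\ell(\mu_\sigma)\le s\,G_n\sqrt{8\log(2nK/\beta)/t}.$$

Suppose now that all noises are independent $N(0,s^2)$. Consider any rule whose only information on costs and transitions is the list of observations. The rule may toss coins and may return a randomized stationary policy $\mu$.

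(b) If $0<\beta\le(n+1)^{-4}$, there is an $n$-state problem with $K$ heuristics on which, with probability at least $\beta$,

$$\ell(\mu)\ge0.3\,s\,G_n\sqrt{\log(1/\beta)/t}.$$

(c) There is such a problem on which, with probability at least $1/64$,

$$\ell(\mu)\ge\frac{s\,G_n}{9\sqrt{t\log(4n)}}.$$

*Proof:* (a) Each table entry errs by more than $\delta$ with probability at most $2e^{-t\delta^2/(2s^2)}=\beta/(nK)$. Apply a union bound and Theorem 1.

(b) Construct the problems $M(\xi,\kappa)$ with $\delta=s\sqrt{\log(1/\beta)/(8t)}$. The law of the observations depends on $\xi$ but not on $\kappa$. Let $\mathbb P_0$ be the joint law of the observations and the rule's coins when $\xi=0$. For some $k$, the event $F$ that the cut of $\mu$ equals $k$ has $\mathbb P_0(F)\ge1/(n+1)$.

Choose $\xi$ and $\kappa$ as in Lemma 2.2, with $\xi=0$ outside $\{k,k+1\}$, and let $\mathbb P_1$ be the resulting law. At most four of the values $V^i(x)$ have moved, each by $\delta$. By the Cauchy–Schwarz inequality,

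$$\mathbb P_0(F)^2\le\mathbb P_1(F)\,E_1\big[(d\mathbb P_0/d\mathbb P_1)^2\big]\le\mathbb P_1(F)\,e^{4t\delta^2/s^2}=\mathbb P_1(F)\,\beta^{-1/2}.$$

Hence $\mathbb P_1(F)\ge\beta^{1/2}(n+1)^{-2}\ge\beta$. On $F$ the loss is at least $L/2\ge\frac89\delta G_n$, and $\sqrt8/9>0.3$.

(c) Take $\delta=s/(8\sqrt{t\log(4n)})$. Draw $\xi\in\{-1,1\}^n$ and $\kappa$ uniformly and independently. The log-likelihood ratio of $\xi_x=1$ against $\xi_x=-1$ is

$$\Lambda_x=\xi_xv/2+\sqrt v\,Z_x,\qquad v=\frac{8t\delta^2}{s^2}=\frac1{8\log(4n)},$$

where $Z_x$ is standard normal. We have $v<1$ and $\mathbb P(\sqrt v|Z_x|>1/2)\le2e^{-1/(8v)}=1/(2n)$. So with probability at least $1/2$, $|\Lambda_x|\le1$ for all $x$.

Condition on such observations and on the rule's coins, which fixes the cut. The signs $\xi_x$ and the parity $\kappa$ remain independent, and $\kappa$ remains uniform. Each sign takes each value with probability at least $1/(1+e)>1/4$. The hypotheses of Lemma 2.2 therefore hold with conditional probability at least $1/32$. Thus $\ell(\mu)\ge\frac89\delta G_n$ with probability at least $1/64$ on average over $(\xi,\kappa)$, and hence for some fixed $(\xi,\kappa)$. ∎

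Parts (a) and (b) agree up to an absolute constant when $\beta\le\min\{(n+1)^{-4},1/K\}$. In the deterministic MDPs $M(\xi,\kappa)$, sample paths produce exactly this Gaussian noise if each one-stage cost is observed with an independent $N(0,(1-\gamma^2)s^2)$ error.

The two methods of [4] do pay the factor $H$, even with noiseless bounded costs.

**Example 2.1.** Let $t\ge H^2$ and $h=\gamma^2H/(3\sqrt t)$. There are four states $1,2,+,-$ and two actions. The states $\pm$ are absorbing with cost $\pm1$. At $x\in\{1,2\}$, action $x$ costs $h$ and leads to $3-x$. The other action costs nothing and leads to $+$ or $-$ with equal probability. Then $J(1)=J(2)=0$, and a policy that cycles between 1 and 2 has loss

$$hH=\frac{\gamma^2H^2}{3\sqrt t}.$$

With independent sample paths,

$$U^x(x)=h+\gamma^2HY'_x,\qquad U^{3-x}(x)=\gamma HY_x,$$

where $Y_1,Y_2,Y'_1,Y'_2$ are independent means of $t$ fair signs. Since $E[Y_x^4]\le3/t^2$, the Paley–Zygmund inequality and symmetry give $\mathbb P(Y_x\ge1/(2\sqrt t))\ge3/32$.

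Policy switching cycles if $Y'_x\le0$ and $Y_x\ge1/(2\sqrt t)$ for both $x$. Parallel rollout evaluates the free action at exactly 0, so it cycles if $Y_x\le-1/(2\sqrt t)$ for both $x$. Each method therefore cycles with probability at least $(3/64)^2>1/500$. By Theorem 3(a), coordinated switching loses at most $8H\sqrt{2\log(16/\beta)/t}$ here, with probability at least $1-\beta$.

*The best guarantee for given tables.* Theorem 1 is nearly optimal for the worst tables. One may also ask for the least worst-case loss of an assignment for the tables at hand. Denote this number by $\ell^*(U)$.

**Theorem 4.** For every fixed rational $\gamma\in(0,1)$, deciding whether $\ell^*(U)\le2\delta(1+\gamma)$ is NP-hard. If $\gamma$ is part of the input, approximating $\ell^*(U)$ within a factor $K^{1-\epsilon}$ is NP-hard for every fixed $\epsilon\in(0,1)$.

*Proof:* We use a discounted form of the Gallai–Roy relation between colorings and longest paths [11]. Take a graph with $K$ vertices and chromatic number $\chi\ge2$. Let the heuristics be its vertices and the states its edges. Put $U^i(x)=0$ if $i$ is an endpoint of $x$, and $U^i(x)=2\delta H$ otherwise. We claim that

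$$\ell^*(U)=2\delta G_{\chi-1}. \tag{8}$$

Given a proper coloring $g$ with colors $0,\dots,\chi-1$, assign to each edge its endpoint of smaller color. Then $\theta_i=2\delta G_{g(i)}$ is a certificate.

Conversely, suppose that some assignment has a certificate with $\max_i\theta_i<2\delta G_{\chi-1}$. Define $g(i)=\max\{m:2\delta G_m\le\theta_i\}\le\chi-2$. Since all $\theta_i<2\delta H$, (5) forces each edge to be assigned one of its endpoints $j$. The other endpoint $i$ then has $\theta_i\ge2\delta+\gamma\theta_j\ge2\delta G_{g(j)+1}$. So $g$ is a proper coloring with at most $\chi-1$ colors, a contradiction. Lemma 2.1(b) now gives (8).

By (8), the first problem contains 3-colorability. For $\gamma=1-1/K$, $G_{\chi-1}$ is within an absolute constant factor of $\chi$. The second claim then follows from Zuckerman's theorem [14] that, for every $\epsilon>0$, approximating the chromatic number of a $K$-vertex graph within $K^{1-\epsilon}$ is NP-hard. ∎

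### 2.2 Parallel Rollout

Parallel rollout uses both $C$ and $P$, so Theorems 2 and 3 do not limit it. With exact values it achieves the stronger guarantee $T(J)\le J$. With estimates, Example 2.1 shows that it amplifies the errors by $H$. The certificate of Theorem 1 removes this amplification when $n$ is small, and still requires only a one-step lookahead.

Let $\sigma$ be coordinated, $\theta_i=2\delta G_{n-n_i}$, and $\hat\Phi(x)=U^{\sigma(x)}(x)+\gamma\theta_{\sigma(x)}$. Define

$$\nu(x)\in\arg\min_{a\in A}\Big\{C(x,a)+\gamma\sum_yP^a_{xy}\hat\Phi(y)+2\gamma\delta\,\mathbf 1[a\ne\mu_\sigma(x)]\Big\}.$$

The last term keeps the current action unless the estimated gain covers the error, a device also used in confident approximate policy iteration [13].

**Theorem 5.** If the tables are $\delta$-accurate, then for all $x\in X$,

$$V^\nu(x)\le\min\big\{J(x)+2\delta G_n,\ \ T(J)(x)+2\gamma\delta(G_n+2)\big\}.$$

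*Proof:* Let $\Phi$ be as in Lemma 2.1(a). Fix $x$ and write $q(a)=C(x,a)+\gamma\sum_yP^a_{xy}\Phi(y)$. Define $\hat q$ in the same way from $\hat\Phi$, so that $|q-\hat q|\le\gamma\delta$. If $\nu(x)\ne\mu_\sigma(x)$, then

$$q(\nu(x))\le\hat q(\nu(x))+\gamma\delta\le\hat q(\mu_\sigma(x))-\gamma\delta\le q(\mu_\sigma(x)).$$

Hence $T_\nu(\Phi)\le T_{\mu_\sigma}(\Phi)\le\Phi$. By (2) and monotonicity,

$$V^\nu\le T_\nu(\Phi)\le\Phi\le J+2\delta G_n .$$

Also $\hat q(\nu(x))\le\hat q(a)+2\gamma\delta$ for every $a$. Therefore

$$T_\nu(\Phi)\le T(\Phi)+4\gamma\delta\le T(J)+2\gamma\delta G_n+4\gamma\delta .$$

This proves both bounds. ∎

## 3. CONCLUDING REMARKS

When heuristics are merged from their value estimates alone, the unavoidable amplification of the error is of order $\min\{n,H\}$. The upper bounds use nothing about the tables except their accuracy. They therefore apply to the TD($\lambda$) iterates of [4] whenever a maximum-norm error bound is available.

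Some knowledge of that bound is necessary. Suppose that a rule ignores $\delta$, and its worst-case loss tends to zero with $\delta$. By Lemma 2.1(b), it must select a smallest entry at every state in the problems with $\pi_i\equiv i$. On those problems it is ordinary policy switching, whose worst-case loss is $2\delta H$ already with two states.

The lower bounds do not cover methods that observe the states and one-stage costs along the sample paths, since such methods can estimate the model. Three quantities remain undetermined: the exact value of $R(n,K)$ for general $K\ge3$ within the interval (1), the exact constant for randomized stationary policies, and the logarithmic factor in Theorem 3 at a fixed confidence level.

## REFERENCES

[1] T. Bang, "A solution of the 'plank problem'," *Proc. of the American Mathematical Society*, vol. 2, 1951, pp. 990–993.

[2] A. Barreto, W. Dabney, R. Munos, J. J. Hunt, T. Schaul, H. van Hasselt, and D. Silver, "Successor features for transfer in reinforcement learning," *Advances in Neural Information Processing Systems*, vol. 30, 2017.

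[3] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Athena Scientific, 1996.

[4] H. S. Chang, "Stochastic iterative approximation for parallel rollout and policy switching," *Proc. of the 17th IFAC World Congress*, Seoul, 2008.

[5] H. S. Chang, R. Givan, and E. K. P. Chong, "Parallel rollout for online solution of partially observable Markov decision processes," *Discrete Event Dynamic Systems*, vol. 14, no. 3, 2004, pp. 309–341.

[6] C.-A. Cheng, A. Kolobov, and A. Agarwal, "Policy improvement via imitation of multiple oracles," *Advances in Neural Information Processing Systems*, vol. 33, 2020.

[7] A. Hansson and B. Wahlberg, "Occupation-weighted performance bounds for rollout policies in stochastic shortest path problems," arXiv:2605.22965, 2026.

[8] M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell, "Oracle-efficient reinforcement learning for max value ensembles," arXiv:2405.16739, 2024.

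[9] H. Konishi, M. Le Breton, and S. Weber, "Pure strategy Nash equilibrium in a group formation game with positive externalities," *Games and Economic Behavior*, vol. 21, 1997, pp. 161–182.

[10] R. W. Rosenthal, "A class of games possessing pure-strategy Nash equilibria," *International J. of Game Theory*, vol. 2, 1973, pp. 65–67.

[11] B. Roy, "Nombre chromatique et plus longs chemins d'un graphe," *Revue Française d'Informatique et de Recherche Opérationnelle*, vol. 1, no. 5, 1967, pp. 129–132.

[12] S. P. Singh and R. C. Yee, "An upper bound on the loss from approximate optimal-value functions," *Machine Learning*, vol. 16, 1994, pp. 227–233.

[13] G. Weisz, A. György, T. Kozuno, and C. Szepesvári, "Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs," arXiv:2210.15755, 2022.

[14] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007, pp. 103–128.
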